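# Sample Complexity of Model Selection with Arbitrarily Combined Model Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ensemble of simulators is useful when the real environment behaves, at each state and action, like some mixture of them. Modi, Jiang, Tewari and Singh showed how to learn in this setting when the mixing weights are linear in known features. They also gave an ensemble for which choosing among $N$ feature maps takes order $N$ episodes. We determine which ensembles have this defect. The answer is a form of block sensitivity of the optimal value, which characterizes the worst-case cost of selection up to factors of $\log N$ and $\mathrm{poly}(H,1/\epsilon)$. The upper bound does not require the candidates to describe the mixing weights. A list of $N$ functions containing $Q^*$ is enough, and the cost is still logarithmic in $N$. So if an ensemble allows any polynomial saving in $N$ when the candidates are complete models, it allows efficient learning from value realizability alone. When all mixtures have coverability $C$, our algorithm needs $O(CH^2\log(N/\delta)/\epsilon^2)$ episodes, without Bellman completeness, density-ratio models or resets.

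## 1 INTRODUCTION

A practitioner with several imperfect simulators rarely knows which one to trust where. Modi et al. (2020) modeled this situation by letting the real environment be a state-dependent convex combination of $K$ base models. They showed that if the weights are linear in $d$ known features, then $\mathrm{poly}(d,K,H,1/\epsilon)$ episodes suffice to find an $\epsilon$-optimal policy, however large the state space is.

This leaves the problem of finding the features. One would like to supply a long list of guesses and pay only for the logarithm of its length. Modi et al. showed that this is impossible for a certain pair of tree-shaped simulators. They obtained a positive result by restricting the list to nested partitions and revealing the optimal value to the learner.

Lists produced by representation learning are seldom nested. The simulators, on the other hand, are known before any data is collected. *Which ensembles allow selection from every list, and how much must the right entry say about the environment?*

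We answer the first part with a single quantity, the *sensitivity* of the ensemble. It counts nearly disjoint regions such that changing the weights in any one of them raises the optimal value. Large sensitivity means that the ensemble hides a needle in a haystack, as the tree does. We prove that there is no other obstruction.

For the second part, we show that the right entry need only contain a good policy and its value function. The weights may be arbitrary, and the learner never estimates them. The same algorithm selects among unrelated feature maps, action-value functions and state abstractions.

**Outline.** Section 2 defines the problem and Section 3 reviews earlier work. Section 4 gives the algorithm and its guarantees. Section 5 proves the lower bounds and the characterization, and Section 6 concludes. The upper bounds are proved in Appendix A, and Appendix B treats state abstractions.

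## 2 SETTING AND NOTATION

We study episodic MDPs with finite but arbitrarily large state and action spaces. The states are divided into layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}$. We write $\mathcal X_h=\mathcal S_h\times\mathcal A$ and $\mathcal X=\bigcup_{h\le H}\mathcal X_h$. A kernel $P$ assigns to each $x\in\mathcal X_h$ a distribution $P(x)$ on $\mathcal S_{h+1}$. The reward $r:\mathcal X\to[0,1]$ is known. A random initial state or a simulator-dependent reward can be generated by an extra transition.

The learner knows $K$ base kernels $P^1,\dots,P^K$. Let
$$U(x)=\mathrm{conv}\{P^1(x),\dots,P^K(x)\}.$$
A *mixture* is a kernel with $P(x)\in U(x)$ for every $x$, and $\mathcal M$ is the set of mixtures. The weights at different pairs $x$ are unrelated. We assume that the real kernel $P^*$ is a mixture. We also assume that the total reward lies in $[0,1]$ almost surely, for every mixture, policy and starting state.

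Let $v_P^\pi$ be the expected return of a policy $\pi$ under $P$, and let $v_P=\max_\pi v_P^\pi$. For $P=P^*$ we write $v^\pi$ and $v^*$. Let $d_P^\pi(x)$ be the probability of visiting $x$. Then $d_P^\pi(D)=\sum_{x\in D}d_P^\pi(x)$ is the expected number of visits to a set $D$.

**Definition 2.1 (Candidate).** A candidate $i$ specifies a nonempty closed convex set $U_i(x)\subseteq U(x)$ for each $x$. Let $\mathcal M_i$ be the set of mixtures with $P(x)\in U_i(x)$ for all $x$. The candidate is *correct* if $P^*\in\mathcal M_i$. Its *promise* is $\tau_i=\min_{P\in\mathcal M_i}v_P$.

**Example 2.2 (Feature map).** Let $\phi:\mathcal X\to\Delta_{d-1}$, and let $W$ be a $K\times d$ matrix whose columns are probability vectors. The model of Modi et al. is $P^{\phi,W}(x)=\sum_k[W\phi(x)]_kP^k(x)$. For a tolerance $\rho\ge0$, take
$$U_i(x)=\{q\in U(x):\|q-P^{\phi,W}(x)\|_1\le\rho\}.$$
If this candidate is correct, every $P\in\mathcal M_i$ is within total variation $\rho$ of $P^*$ at every $x$. Hence $\tau_i\ge v^*-H\rho$ by Lemma A.1.

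**Example 2.3 (Policy and value function).** Let $\pi$ be a deterministic Markov policy, and let $V$ be a function on states that vanishes on $\mathcal S_{H+1}$. For $x=(s,\pi(s))$, take
$$U_i(x)=\{q\in U(x):r(x)+\langle q,V\rangle\ge V(s)-\rho\},$$
and take $U_i(x)=U(x)$ at all other pairs. If one of these sets is empty, we discard $(\pi,V)$. Summing the inequality along a run of $\pi$ gives $\tau_i\ge V(s_1)-H\rho$. If $V$ is the true value function of $\pi$, the candidate is correct with $\rho=0$.

**Goal.** The learner receives a finite list of candidates and runs episodes from $s_1$. With probability $1-\delta$, it should return a policy whose value is at least the promise of the best correct candidate, minus $\epsilon$. Throughout, $\epsilon,\delta\in(0,1)$. The cost of this task will depend on the following property of the ensemble.

**Definition 2.4 (Sensitivity).** Let $\mathrm{sens}(\epsilon)$ be the largest $n\ge0$ for which there are mixtures $P_0,P_1,\dots,P_n$ such that, with $D_j=\{x:P_j(x)\ne P_0(x)\}$,

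1. $v_{P_j}\ge v_{P_0}+\epsilon$ for every $j\in[n]$;
2. $\sum_{j=1}^n d_{P_0}^\pi(D_j)\le2H$ for every policy $\pi$.

Disjoint sets $D_j$ always satisfy the second condition. Requiring disjointness would give a one-sided, real-valued analog of block sensitivity (Nisan, 1991) for the map $P\mapsto v_P$. Our condition also allows overlaps that an episode rarely encounters. The sensitivity is finite, since by Lemma A.1 the uniformly random policy has $d^\pi_{P_0}(D_j)\ge\epsilon|\mathcal A|^{-H}$ for each $j$.

**Definition 2.5 (Coverability of an ensemble).** Let $\mathcal X_{\ne}$ be the set of pairs at which the base kernels are not all equal. Following Xie et al. (2023), let $C\ge1$ be any number such that
$$\sum_{x\in\mathcal X_h\cap\mathcal X_{\ne}}\max_\pi d_P^\pi(x)\le C\qquad\text{for all }h\text{ and all }P\in\mathcal M.$$

In the tree of Modi et al., one simulator rewards every leaf and the other rewards none. Both quantities are then at least the number of leaves. If we add an action at the root that ends the episode with reward 1, the sensitivity drops to zero while the coverability is unchanged.

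**Further notation.** We write $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$, and $\mathbb E_P^\pi$ for expectation over an episode with pairs $x_h=(s_h,a_h)$. Policies may be randomized and history dependent. For a distribution $w$ on candidates, $\tau(w)=\sum_iw(i)\tau_i$.

## 3 RELATED WORK

**Linearly combined ensembles.** With known features, the setting of Modi et al. (2020) is a linear mixture MDP. Regret bounds for that model were given by Ayoub et al. (2020) and made nearly minimax by Zhou et al. (2021). Feature selection at logarithmic cost is known for low-rank MDPs (Agarwal et al., 2020), which include ensembles whose base models ignore the current state and action. Wagenmaker et al. (2024) use a simulator to explore a low-rank MDP. We place no rank condition on the base models.

**Realizability and coverage.** A class containing $Q^*$ is not enough for efficient learning in general (Krishnamurthy et al., 2016; Weisz et al., 2021). It is enough when the Bellman rank is small (Jiang et al., 2017). Under coverability, the guarantees we know of need something more: Bellman completeness (Xie et al., 2023), a class of density ratios (Amortila et al., 2024b), or resets to visited states (Mhammedi et al., 2024). Xie and Jiang (2021) need only realizability, but are given strongly exploratory data. We need none of these. In exchange, our coverability condition concerns every mixture, and not only the real one.

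**Decision-estimation coefficients.** For a given list of complete models, Foster et al. (2021) bound the sample complexity through the decision-estimation coefficient. The part of our characterization that concerns complete models is close in spirit to that theory. Our candidates, however, can leave a number of parameters proportional to $|\mathcal X|$ unspecified. Exploration by optimization avoids paying for such parameters by passing to convex hulls of models (Foster et al., 2022; Chen et al., 2024; Liu et al., 2025). For MDPs, this introduces history-dependent environments. Our analysis uses only Markov ones.

**Misspecification.** Modi et al. lose order $\sqrt{dK}H\theta$ in value when the features have approximation error $\theta$. Such amplification is a familiar feature of linear approximation (Du et al., 2020). Amortila et al. (2024a) remove a similar amplification under coverability and approximate Bellman completeness.

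**Techniques.** We use robust dynamic programming (Iyengar, 2005; Nilim and El Ghaoui, 2005), which rests on the Markov saddle points of Shapley (1953). The optimistic term in our exponential weights follows Zhang (2022). Choosing tests that work against every outcome distribution is related to defensive forecasting (Vovk et al., 2005).

## 4 ALGORITHM AND MAIN RESULTS

We first explain the algorithm and then state its guarantees.

The learner keeps a distribution $w$ over candidates. Trying their policies one at a time may refute only one candidate per trial. Planning a more informative experiment seems to require a model, which the candidates do not provide.

The learner therefore plans against an imagined opponent. At each pair $x$, the opponent chooses any $q\in U(x)$ and pays the fine
$$\frac\lambda2\sum_iw(i)\,\mathrm{TV}\big(q,U_i(x)\big)^2$$
for contradicting the candidates. The learner maximizes reward plus fines. This game is solved by backward induction, and each side of the solution has a use.

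The opponent's strategy is a mixture $\bar P$. If the value of the game is well below the average promise, then $\bar P$ has low optimal value, and no policy in $\bar P$ finds much disagreement with the candidates. From this we extract a large haystack. Small sensitivity therefore forces the value of the game to be high.

The learner's strategy is valid against every mixture, including $P^*$, even if $P^*$ is far from $\bar P$. So the learner collects either reward or fines. The fines depend on $P^*$ and cannot be observed, but their dual form can. For a test function $\psi$ on next states, let
$$\sigma_i(x,\psi)=\max_{u\in U_i(x)}\langle u,\psi\rangle .$$
The statistic $\psi(s')-\sigma_i(x,\psi)$ has nonpositive mean when candidate $i$ is correct. The saddle point supplies a test for each candidate at each pair, and we use the results to update $w$.

---

**Algorithm 1: Robust Planning with Fines**

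**Input:** the base kernels, the candidates, a prior $w_1$ with full support, and $\lambda\ge1$.

For $t=1,2,\dots$:

1. Set $G=0$ on $\mathcal S_{H+1}$. For $h=H,\dots,1$ and each $x\in\mathcal X_h$, find a saddle point $\big(\bar P(x),(\psi_i^x)_i\big)$ of
$$Q(x)=r(x)+\min_{q\in U(x)}\max_{(\psi_i)_i}\Big\{\langle q,G\rangle+\lambda\sum_iw_t(i)\Big(\langle q,\psi_i\rangle-\sigma_i(x,\psi_i)-\tfrac12\|\psi_i\|_\infty^2\Big)\Big\},\tag{1}$$
where each $\psi_i$ ranges over $[0,1]^{\mathcal S_{h+1}}$. Set $G(s)=\max_aQ(s,a)$ on $\mathcal S_h$.
2. Run one episode with a policy $\pi_t$ that is greedy for $Q$.
3. For each candidate $i$ and step $h$, record
$$\ell_{t,i,h}=\psi_i^{x_h}(s_{h+1})-\sigma_i(x_h,\psi_i^{x_h}),\qquad b_{t,i,h}=\|\psi_i^{x_h}\|_\infty .$$
4. Set $w_{t+1}(i)\propto w_t(i)\exp\big(-L_{t,i}/(25H)\big)$, where
$$L_{t,i}=\sum_{h=1}^H\Big(\ell_{t,i,h}-\tfrac14b_{t,i,h}^2\Big)-\frac{\tau_i}{\lambda}.$$

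**Output after $T$ episodes:** the policy $\hat\pi_T$ that follows a uniformly random one of $\pi_1,\dots,\pi_T$.

---

In the next two theorems, $i^*$ is any fixed correct candidate and
$$\Lambda=\log\frac{2}{\delta\,w_1(i^*)} .$$
For a uniform prior on $N$ candidates, $\Lambda=\log(2N/\delta)$.

**Theorem 4.1 (PAC bound for Algorithm 1).** Let $\lambda=2^{15}(\mathrm{sens}(\epsilon/8)+1)H^2/\epsilon^3$. With probability at least $1-\delta$, we have $v^{\hat\pi_T}\ge\tau_{i^*}-\epsilon$ for every
$$T\ \ge\ \frac{104H\lambda\Lambda}{\epsilon}=O\Big(\frac{(\mathrm{sens}(\epsilon/8)+1)H^3}{\epsilon^4}\,\Lambda\Big).$$

**Theorem 4.2 (Faster rate under coverability).** For any $\lambda\ge1$, with probability at least $1-\delta$,
$$\sum_{t=1}^T(\tau_{i^*}-v^{\pi_t})\le\frac{HCT}{\lambda}+26H\lambda\Lambda\qquad\text{for all }T.$$
In particular, $\lambda=2HC/\epsilon$ gives $v^{\hat\pi_T}\ge\tau_{i^*}-\epsilon$ for every $T\ge104\,CH^2\Lambda/\epsilon^2$.

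Neither bound depends explicitly on $K$ or on the numbers of states and actions. For a given $T$, tuning $\lambda$ in Theorem 4.2 gives regret $O(H\sqrt{CT\Lambda})$. Contextual bandits are the case $K=2$, $H=3$, $C=|\mathcal A|$. There this rate matches the lower bound $\Omega(\sqrt{|\mathcal A|T\log N/\log|\mathcal A|})$ of Agarwal et al. (2012) up to $\sqrt{\log|\mathcal A|}$.

Let $T_\epsilon(\Lambda)$ be the smaller of the two episode bounds, with $\lambda$ chosen accordingly. Each corollary below holds with probability at least $1-\delta$.

**Corollary 4.3 (Unrelated feature maps).** Let $\phi_1,\dots,\phi_N$ have dimensions $d_1,\dots,d_N$, and let
$$\theta_j=\min_W\max_x\|P^*(x)-P^{\phi_j,W}(x)\|_1 .$$
There is one choice of candidates and prior such that, for any fixed $j$, the output has value at least $v^*-H\theta_j-3\epsilon$ after $T_\epsilon(\Lambda_j)$ episodes, where
$$\Lambda_j=O\big(\log(2N/\delta)+d_jK\log(2KH/\epsilon)\big).$$

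*Proof.* Use Example 2.2 with every map, every $W$ whose entries are multiples of $1/\lceil KH/\epsilon\rceil$, and every multiple $\rho$ of $\epsilon/H$ in $[0,4]$. Give each map prior mass $1/N$, split evenly among its candidates. Rounding a column of $W$ to the grid changes it by at most $\epsilon/H$ in $\ell_1$. So some candidate for $\phi_j$ is correct with $\rho\le\theta_j+2\epsilon/H$. ∎

The learner needs neither $v^*$ nor $\theta_j$, and the approximation error is not multiplied by $\sqrt{dK}$.

**Corollary 4.4 (Realizability alone).** Given $N$ pairs $(\pi_j,V_j)$, fix any $j$ such that $V_j$ is the true value function of $\pi_j$. After $T_\epsilon(\log(2N/\delta))$ episodes, the output has value at least $v^{\pi_j}-\epsilon$. In particular, this many episodes give an $\epsilon$-optimal policy from any list of $N$ functions that contains $Q^*$.

*Proof.* Use Example 2.3 with $\rho=0$. For an action-value function $f$, use its greedy policy and $V(s)=\max_af(s,a)$. ∎

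**Corollary 4.5 (Bounded transition densities).** Suppose that $r\le1/H$, and that $P^*(s'\mid x)\le\kappa\mu_{h+1}(s')$ for all $x\in\mathcal X_h$, with known $\kappa$ and known distributions $\mu_2,\dots,\mu_{H+1}$. If $Q^*$ belongs to a finite class $\mathcal F$, an $\epsilon$-optimal policy can be learned from
$$O\big(\kappa|\mathcal A|H^2\log(2|\mathcal F|/\delta)/\epsilon^2\big)$$
episodes.

*Proof.* The distributions $q\le\kappa\mu_{h+1}$ form a polytope. Use its vertices as the base models at layer $h$. Under any mixture and policy, a state $s\in\mathcal S_{h+1}$ has probability at most $\kappa\mu_{h+1}(s)$. So we can take $C=\kappa|\mathcal A|$. ∎

To our knowledge, no polynomial bound was known in this setting for a learner that only runs ordinary episodes.

**Corollary 4.6 (No features).** Suppose that the base models are deterministic, and that at each pair $P^*$ equals one of them. Without any list, an $\epsilon$-optimal policy can be learned from $T_\epsilon\big(\log(2/\delta)+H\log(K|\mathcal A|)\big)$ episodes.

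*Proof.* Each sequence $(a_h,k_h)_{h\le H}$ determines a path. Its candidate sets $U_i(x_h)=\{P^{k_h}(x_h)\}$ on the path and imposes nothing elsewhere. Its promise is at least the return of the path. An optimal path of $P^*$ gives a correct candidate. ∎

**Comparison to the algorithm of Modi et al. (2020).** Their algorithm follows one optimistic model and tests predictions of that model's value function. It works for every ensemble, given one feature map, and it tolerates a real kernel slightly outside $\mathcal M$. Algorithm 1 tests all candidates in each episode, with tests that depend on the current state and action. It needs small sensitivity and $P^*\in\mathcal M$. One can enlarge $U(x)$ to any polytope containing $P^*(x)$, but the bounds then refer to the enlarged ensemble.

**Computational characteristics.** Each episode needs one backward pass, with a convex-concave problem at each pair. The promises are computed by robust value iteration. There is no nonconvex optimistic planning step. However, the algorithm enumerates states and candidates, so our claims of efficiency are statistical.

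## 5 WHICH ENSEMBLES ALLOW MODEL SELECTION

We now show that the dependence on sensitivity is necessary for every ensemble.

**Hardness for sensitive ensembles.** The lower bound holds even when each candidate is a complete model.

**Proposition 5.1.** Fix any ensemble, and suppose that $n=\min\{N,\mathrm{sens}(2\epsilon)\}\ge1$. There is a list of at most $N$ mixtures with the following property. If an algorithm uses at most $T$ episodes and, in each listed mixture, returns an $\epsilon$-optimal policy with probability at least $1/2$, then
$$T\ge\frac{n}{4H}-\frac1\epsilon .$$

*Proof.* Take $P_0,\dots,P_n$ from Definition 2.4 with gap $2\epsilon$, dropping extra alternatives if necessary. List $P_1,\dots,P_n$. Run the algorithm in $P_0$, extending it arbitrarily to histories on which it is undefined. Let $\hat\pi$ be its output.

The runs in $P_j$ and $P_0$ can be coupled to agree until the first visit to $D_j$. Therefore
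$$\tfrac12\le\Pr\nolimits_0(\text{some episode visits }D_j)+\Pr\nolimits_0(\hat\pi\text{ is }\epsilon\text{-optimal in }P_j).$$
Summed over $j$, the first term is at most $2HT$.

If $\hat\pi$ is $\epsilon$-optimal in $P_j$, then $v_{P_j}^{\hat\pi}\ge v_{P_0}+\epsilon\ge v_{P_0}^{\hat\pi}+\epsilon$. Lemma A.1 then gives $d_{P_0}^{\hat\pi}(D_j)\ge\epsilon$. For any fixed $\hat\pi$, this holds for at most $2H/\epsilon$ indices. Thus $n/2\le2HT+2H/\epsilon$. ∎

**The characterization.** Consider a family of ensembles, each with a size parameter $z\ge\max\{H,K\}$. Below, *learning* means returning an $\epsilon$-optimal policy with probability at least $3/4$, for every ensemble in the family, every $\epsilon$, and every list of the stated kind.

**Theorem 5.2.** The following are equivalent.

- **(a)** $\mathrm{sens}(\epsilon)\le\mathrm{poly}(z,1/\epsilon)$.
- **(b)** Learning from $N$ functions, one of which is $Q^*$, is possible with $\mathrm{poly}(z,1/\epsilon)\log(2N)$ episodes.
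- **(c)** Learning from $N$ feature maps of dimension at most $d$, one of which has $\theta_j=0$, is possible with $\mathrm{poly}(z,d,1/\epsilon)\log(2N)$ episodes.
- **(d)** For some constant $\alpha\in(0,1)$, learning from $N$ mixtures, one of which is $P^*$, is possible with $\mathrm{poly}(z,1/\epsilon)N^{1-\alpha}$ episodes.

*Proof.* Corollaries 4.4 and 4.3 show that (a) implies (b) and (c).

A list of mixtures gives a list of optimal action-value functions. It also gives a list of feature maps: use the weight vector of the mixture as $\phi$, with $d=K$ and $W$ the identity. So each of (b) and (c) implies (d), with $\alpha=1/2$.

Finally, assume (d) with polynomial $p$. If $N=\mathrm{sens}(2\epsilon)\ge1$, Proposition 5.1 gives $N/(4H)-1/\epsilon\le pN^{1-\alpha}$. Hence $N\le\big(4H(p+1/\epsilon)\big)^{1/\alpha}$, which is (a). ∎

**Hardness for lists of policies.** One cannot remove the value functions from Corollary 4.4. The next construction adapts the hidden-state locks of Sekhari et al. (2021) and Jia et al. (2023) to an ensemble.

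**Proposition 5.3.** For each $H\ge5$, there is an ensemble with $K=|\mathcal A|=2$ and $C=4$, and a list of $2^{H-2}$ policies, with the following property. Even if the list is promised to contain an optimal policy, finding a $1/2$-optimal policy with probability $1/2$ requires at least $2^{H-5}$ episodes.

*Proof.* Let $n=H-2$. The states in layers $2,\dots,H$ are pairs $(y,b)\in[4^n]\times\{0,1\}$. The first transition goes to $(y,1)$ with $y$ uniform. In layers $2,\dots,H-1$, the two simulators move to $(y,0)$ and $(y,1)$ respectively, whatever the action. The only reward is $b$ at layer $H$, after which the episode ends. Each state has probability at most $4^{-n}$, so we can take $C=4$. The list consists of all fixed action sequences for layers $2,\dots,H-1$.

Draw a secret sequence $a^*$ uniformly. Draw independent fair bits $k_h(y)$ for $3\le h\le H-1$, and set $k_2=k_H=0$. At layer $h$, let the real mixture move from $(y,b)$ under action $a$ to
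$$\big(y,\ k_{h+1}(y)\oplus\mathbf 1[b\ne k_h(y)\text{ and }a=a_h^*]\big).$$
By induction, $b_h\ne k_h(y)$ exactly when all earlier actions from layer 2 on agree with $a^*$. So the return is 1 exactly when $a^*$ is played.

Treat a run of the output policy as episode $T+1$. Until some $y$ repeats or some episode is rewarded, the learner sees fair bits in layers $3,\dots,H-1$ and a zero at layer $H$. These observations do not depend on $a^*$. Hence the expected value of the output is at most
$$\frac{T+1}{2^n}+\frac{(T+1)^2}{2\cdot4^n}.$$
A successful algorithm has expected value at least $1/4$, which requires $T+1>2^{n-3}$. ∎

**Discussion.** Theorem 5.2 concerns the worst list for a given ensemble. A particular list, such as a single feature map, can be easy even for a sensitive ensemble. Also, Corollary 4.3 adapts to the dimension of the best map but does not tell the learner when to stop. This is consistent with Proposition 5.2 of Modi et al., which rules out such a stopping rule in general.

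## 6 CONCLUSION

Whether an ensemble supports model selection at logarithmic cost is decided by its sensitivity. When it does, a list containing the optimal action-value function is as useful, up to polynomial factors, as a list containing the true model.

Our upper and lower bounds differ by $\log N$, by powers of $H$ and $1/\epsilon$, and by a constant factor in the accuracy at which sensitivity is measured. Closing these gaps is open. So is an implementation that uses only samples from the simulators and does not enumerate the candidates.

## A Proofs of the upper bounds

Write $g(w)$ for the number $G(s_1)$ computed by Step 1 with weights $w$. We first bound the regret in terms of $\tau(w_t)-g(w_t)$. We then bound this difference using sensitivity, and separately using coverability.

### A.1 Key lemmas

**Lemma A.1 (Simulation lemma).** For mixtures $P,P'$ and any policy $\pi$,
$$|v_P^\pi-v_{P'}^\pi|\le\sum_xd_P^\pi(x)\,\mathrm{TV}(P(x),P'(x)).$$

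*Proof.* Couple the two episodes, using the same action and a maximal coupling of the next state for as long as the histories agree. The right side bounds the probability that they ever separate. Both returns lie in $[0,1]$. ∎

The next lemma describes the two sides of the planning step.

**Lemma A.2 (Saddle point).** The saddle points in (1) exist. For weights $w$, let $\pi$ be the greedy policy, and define
$$\beta_i(x)=\min_{u\in U_i(x)}\mathrm{TV}(\bar P(x),u),\qquad c(x)=\sum_iw(i)\beta_i(x)^2 .$$
Then $\bar P$ is a mixture, and
$$g(w)=\max_{\pi'}\Big\{v_{\bar P}^{\pi'}+\frac\lambda2\sum_xd_{\bar P}^{\pi'}(x)c(x)\Big\}.\tag{2}$$
Moreover, with $\ell_{i,h}$ and $b_{i,h}$ as in Step 3,
$$g(w)\le v^\pi+\lambda\,\mathbb E_{P^*}^\pi\sum_iw(i)\sum_{h=1}^H\Big(\ell_{i,h}-\tfrac12b_{i,h}^2\Big).\tag{3}$$

*Proof.* The objective in (1) is continuous, affine in $q$ and concave in $(\psi_i)_i$. Both domains are compact and convex, so a saddle point exists. Since $\bar P(x)\in U(x)$ for each $x$, the kernel $\bar P$ is a mixture.

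Fix $q$ and $i$, and let $\beta=\min_{u\in U_i(x)}\mathrm{TV}(q,u)\in[0,1]$. For $b\in[0,1]$, the minimax theorem gives
$$\max_{0\le\psi\le b}\big(\langle q,\psi\rangle-\sigma_i(x,\psi)\big)=\min_{u\in U_i(x)}\max_{0\le\psi\le b}\langle q-u,\psi\rangle=b\beta .$$
Consequently,
$$\max_{0\le\psi\le1}\Big(\langle q,\psi\rangle-\sigma_i(x,\psi)-\tfrac12\|\psi\|_\infty^2\Big)=\max_{b\in[0,1]}\Big(b\beta-\frac{b^2}2\Big)=\frac{\beta^2}2 .$$
Taking $q=\bar P(x)$ gives $Q(x)=r(x)+\frac\lambda2c(x)+\langle\bar P(x),G\rangle$. This is the Bellman optimality equation for the kernel $\bar P$ and the reward $r+\frac\lambda2c$, which proves (2).

With the tests fixed at $(\psi_i^x)_i$, the point $\bar P(x)$ minimizes the objective over $U(x)$. Since $P^*(x)\in U(x)$,
$$Q(x)\le r(x)+\langle P^*(x),G\rangle+\lambda\sum_iw(i)\Big(\langle P^*(x),\psi_i^x\rangle-\sigma_i(x,\psi_i^x)-\tfrac12\|\psi_i^x\|_\infty^2\Big).$$
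Along a run of $\pi$ we have $Q(x_h)=G(s_h)$. Taking expectations under $P^*$ and summing over $h$ proves (3). ∎

**Lemma A.3 (Regret).** With probability at least $1-\delta$, for all $T$,
$$\sum_{t=1}^T(\tau_{i^*}-v^{\pi_t})\le\sum_{t=1}^T\big(\tau(w_t)-g(w_t)\big)+26H\lambda\Lambda+\frac{T}{12\lambda}.$$

*Proof.* Let $\eta=1/(25H)$, and let $\mathbb E_t$ denote expectation given the first $t-1$ episodes. Define
$$B_t=\sum_iw_t(i)\sum_hb_{t,i,h}^2,\qquad Y_t=\sum_iw_t(i)\sum_h\Big(\ell_{t,i,h}-\tfrac12b_{t,i,h}^2\Big).$$
We always have $|\ell_{t,i,h}|\le b_{t,i,h}\le1$.

*The weights.* We have $\eta|L_{t,i}|\le\eta(5H/4+1)\le1$. By Cauchy–Schwarz,
$$L_{t,i}^2\le\frac{25H}{8}\sum_hb_{t,i,h}^2+\frac2{\lambda^2}.$$
The product of the normalizing constants in the first $T$ updates is at least $w_1(i^*)\exp(-\eta\sum_tL_{t,i^*})$. Bounding each constant from above with $e^{-z}\le1-z+z^2$, valid for $|z|\le1$, gives
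$$\sum_{t\le T}\Big(\langle w_t,L_t\rangle-\frac{B_t}8\Big)\le\sum_{t\le T}L_{t,i^*}+25H\log\frac1{w_1(i^*)}+\frac{T}{12\lambda^2}.\tag{4}$$

*The correct candidate.* Given the history up to $x_h$, the variable $\ell_{t,i^*,h}$ has nonpositive mean and lies in an interval of length $b_{t,i^*,h}$. By Hoeffding's lemma, $\exp(2\ell_{t,i^*,h}-b_{t,i^*,h}^2/2)$ has conditional mean at most 1. By Ville's inequality, with probability at least $1-\delta/2$, for all $T$,
$$\sum_{t\le T}L_{t,i^*}\le\frac12\log\frac2\delta-\frac{T\tau_{i^*}}\lambda .\tag{5}$$

*The observed fines.* We have $\eta|Y_t|\le1/2$ and $\eta Y_t^2\le\frac94\eta HB_t\le B_t/8$. Since $e^{z-z^2}\le1+z$ for $|z|\le1/2$,
$$\mathbb E_t\exp(-\eta Y_t-\eta^2Y_t^2)\le\exp(-\eta\,\mathbb E_tY_t).$$
By Ville's inequality again, with probability at least $1-\delta/2$, for all $T$,
$$\sum_{t\le T}\mathbb E_tY_t\le\sum_{t\le T}\Big(Y_t+\frac{B_t}8\Big)+25H\log\frac2\delta .\tag{6}$$

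By definition, $Y_t+B_t/8=\langle w_t,L_t\rangle-B_t/8+\tau(w_t)/\lambda$. Combining this identity with (4), (5) and (6) gives
$$\lambda\sum_{t\le T}\mathbb E_tY_t\le\sum_{t\le T}\big(\tau(w_t)-\tau_{i^*}\big)+26H\lambda\Lambda+\frac T{12\lambda}.$$
Finally, (3) says that $g(w_t)-v^{\pi_t}\le\lambda\,\mathbb E_tY_t$. Summing and rearranging proves the lemma. ∎

For the last two lemmas, fix $w$ and let $P_i(x)$ be a point of $U_i(x)$ nearest to $\bar P(x)$ in total variation. Then $P_i\in\mathcal M_i$, so
$$v_{P_i}\ge\tau_i,\qquad\mathrm{TV}(P_i(x),\bar P(x))=\beta_i(x).\tag{7}$$

**Lemma A.4 (Extracting a haystack).** Let $\gamma\in(0,1)$, $n=\mathrm{sens}(\gamma/2)+1$ and $\lambda\ge512nH^2/\gamma^3$. Then $\tau(w)-g(w)\le2\gamma$.

*Proof.* Suppose that $\tau(w)-g(w)>2\gamma$. We construct $n$ alternatives to the reference $\bar P$ that satisfy Definition 2.4 with gap $\gamma/2$, which is a contradiction.

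Both terms in (2) are nonnegative, and $g(w)<1$. Hence
$$v_{\bar P}\le g(w),\qquad\sum_xd_{\bar P}^\pi(x)c(x)\le\frac2\lambda\quad\text{for all }\pi.\tag{8}$$

*Step 1: keep the candidates with a large gain.* Let $\Delta_i=v_{P_i}-v_{\bar P}$ and $J=\{i:\Delta_i\ge\gamma\}$. By (7) and (8), $\sum_iw(i)\Delta_i>2\gamma$, so $\sum_{i\in J}w(i)\Delta_i>\gamma$. Therefore
$$Z:=\sum_{i\in J}w(i)\Delta_i^2\ge\gamma^2 .$$
Define the distribution $\nu(i)=w(i)\Delta_i^2/Z$ on $J$.

*Step 2: discard small changes.* For $i\in J$, let $D_i=\{x:\beta_i(x)>\Delta_i/(4H)\}$. Let $P_i'$ be the mixture that equals $P_i$ on $D_i$ and $\bar P$ elsewhere. By Lemma A.1,
$$v_{P_i'}\ge v_{P_i}-\Delta_i/4\ge v_{\bar P}+3\gamma/4 .$$
Let $p(x)=\nu\{i:x\in D_i\}$. By the definitions, $c(x)\ge Zp(x)/(16H^2)$. So (8) gives
$$\sum_xd_{\bar P}^\pi(x)p(x)\le\frac{32H^2}{\lambda\gamma^2}\le\frac\gamma{16n}\qquad\text{for all }\pi.\tag{9}$$

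*Step 3: sample, and remove crowded pairs.* Draw $i_1,\dots,i_{2n}$ independently from $\nu$. Define
$$m(x)=|\{j:x\in D_{i_j}\}|,\qquad O=\Big\{x:m(x)>1+\frac{16Hn}\gamma\,p(x)\Big\}.$$
Condition on $i_j$, and fix $x\in D_{i_j}$. Then $p(x)>0$, and $m(x)-1$ is nonnegative with mean $(2n-1)p(x)$. By Markov's inequality, $x\in O$ with conditional probability at most $\gamma/(8H)$.

Let $\xi_j$ be the expected number of visits to $D_{i_j}\cap O$ when a fixed optimal policy of $P_{i_j}'$ is run in $P_{i_j}'$. Its visit probabilities depend only on $i_j$ and sum to $H$. Hence $\mathbb E\xi_j\le\gamma/8$, and $\xi_j\le\gamma/4$ with probability at least $1/2$. So there is a sample in which $\xi_j\le\gamma/4$ for at least $n$ indices $j$. Fix such a sample and $n$ such indices.

For each of them, let $P_j''$ be the mixture that equals $P_{i_j}$ on $D_{i_j}\setminus O$ and $\bar P$ elsewhere. It differs from $P'_{i_j}$ only on $D_{i_j}\cap O$. By Lemma A.1,
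$$v_{P_j''}\ge v_{P_{i_j}'}-\xi_j\ge v_{\bar P}+\gamma/2 .$$
This is the first condition of Definition 2.4.

At a pair in $O$, none of the $P_j''$ differs from $\bar P$. At any other pair $x$, at most $1+16Hnp(x)/\gamma$ of them do. By (9), every policy $\pi$ therefore satisfies
$$\sum_jd_{\bar P}^\pi\big(\{x:P_j''(x)\ne\bar P(x)\}\big)\le H+\frac{16Hn}\gamma\cdot\frac\gamma{16n}=2H .$$
This is the second condition. Hence $\mathrm{sens}(\gamma/2)\ge n$, contradicting the choice of $n$. ∎

**Lemma A.5 (Coverable ensembles).** For every $\lambda\ge1$, we have $\tau(w)-g(w)\le HC/(2\lambda)$.

*Proof.* Let $\pi_i$ be optimal for $P_i$. Set $d_i=d_{\bar P}^{\pi_i}$, $\bar d=\sum_iw(i)d_i$ and $y=\sum_x\bar d(x)c(x)$. By (7) and Lemma A.1,
$$\tau(w)\le\sum_iw(i)v_{\bar P}^{\pi_i}+\sum_{i,x}w(i)d_i(x)\beta_i(x).$$
Only pairs $x\in\mathcal X_{\ne}$ with $\bar d(x)>0$ contribute to the last sum. Restricting to these pairs and applying Cauchy–Schwarz, that sum is at most
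$$\Big(\sum_{i,x}\frac{w(i)d_i(x)^2}{\bar d(x)}\Big)^{1/2}\sqrt y\le\Big(\sum_{x\in\mathcal X_{\ne}}\max_id_i(x)\Big)^{1/2}\sqrt y\le\sqrt{HCy}.$$
The last step applies Definition 2.5 to the mixture $\bar P$. Averaging (2) over the policies $\pi_i$ gives
$$g(w)\ge\sum_iw(i)v_{\bar P}^{\pi_i}+\frac{\lambda y}2 .$$
Thus $\tau(w)-g(w)\le\sqrt{HCy}-\lambda y/2\le HC/(2\lambda)$. ∎

### A.2 Proofs of Theorems 4.1 and 4.2

For Theorem 4.1, apply Lemma A.4 with $\gamma=\epsilon/4$. The stated $\lambda$ equals $512nH^2/\gamma^3$, so $\tau(w_t)-g(w_t)\le\epsilon/2$ in every episode. The value of $\hat\pi_T$ is the average of $v^{\pi_1},\dots,v^{\pi_T}$. On the event of Lemma A.3,
$$\tau_{i^*}-v^{\hat\pi_T}\le\frac\epsilon2+\frac{26H\lambda\Lambda}T+\frac1{12\lambda}.$$
For $T\ge104H\lambda\Lambda/\epsilon$, each of the last two terms is at most $\epsilon/4$.

For Theorem 4.2, combine Lemmas A.3 and A.5 and use $HC/(2\lambda)+1/(12\lambda)\le HC/\lambda$. With $\lambda=2HC/\epsilon$ and $T\ge104CH^2\Lambda/\epsilon^2$, each term of the resulting bound is at most $\epsilon T/2$. ∎

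## B Consequences for Selecting State Abstractions

Modi et al. (2020, Appendix B) showed that selecting among $N$ state abstractions can take order $N$ episodes, even when one of them is a small bisimulation. For an ensemble of small sensitivity, the cost is logarithmic in $N$, and a weaker kind of abstraction is enough.

Call a partition of the states *sufficient* if $V^*$, and some deterministic policy that is optimal from every state, are both constant on its cells. Bisimulations and $Q^*$-irrelevant abstractions (Li et al., 2006) are sufficient.

**Proposition B.1.** Suppose that we are given $N$ partitions, and that one of them is sufficient and has $m$ cells. With probability at least $1-\delta$, Algorithm 1 returns a $3\epsilon$-optimal policy after $T_\epsilon(\Lambda)$ episodes, where
$$\Lambda=\log\frac{2N}\delta+m\log\big(|\mathcal A|(1+H/\epsilon)\big).$$

*Proof.* For each partition, list all pairs $(\pi,V)$ that assign an action and a multiple of $\epsilon/H$ in $[0,1]$ to each cell, with $V=0$ on the last layer. Use Example 2.3 with $\rho=\epsilon/H$. Give each partition prior mass $1/N$, split evenly among its pairs, and renormalize after discarding pairs with an empty set.

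For the sufficient partition, take its optimal policy $\pi$, and let $V$ be $V^*$ rounded down to the grid. At $x=(s,\pi(s))$,
$$r(x)+\langle P^*(x),V\rangle\ge V^*(s)-\epsilon/H\ge V(s)-\rho .$$
So this candidate is correct. Its promise is at least $V(s_1)-\epsilon\ge v^*-2\epsilon$, and its prior mass is at least $N^{-1}\big(|\mathcal A|(1+H/\epsilon)\big)^{-m}$. Theorems 4.1 and 4.2 complete the proof. ∎
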